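# Pool-based Active Learning with a Fixed Decoder: The Label Complexity of a Given Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much pool-based active learning (AL) loses when the learning algorithm is fixed in advance and is trained, without weights, on every queried label. We show that data selection can transmit the estimate of any other procedure through the given learner. In dimension $p$, with $O(p)$ labels and inputs uniform on a sphere, $o(p)$ further labels from any superlinear pool let ridge regression, regularized logistic regression and the soft-margin SVM match every AL procedure, including the Bayes-optimal one. For regression, we determine the worst-case order of this overhead for every isotropic input distribution of norm $O(\sqrt p)$. In fixed dimension, we derive the exact limit of the optimal excess distortion probability of a misspecified smooth convex learner, over all adaptive strategies and at every ratio of labels to pool size. The learner enters this limit only through $p$ linear constraints on the sampling design.

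## 1. Introduction

Pool-based AL chooses which instances of a finite unlabeled pool to label. Its theory seeks the label complexity, the number of labels needed to reach a target error. Most results let the designer choose both the queries and the estimator (Hanneke & Yang, 2015; Hanneke, 2025), and the estimator often corrects the selection bias by importance weights (Bach, 2006; Beygelzimer et al., 2009).

In many applications, however, the learning algorithm is given, and only its training data can be chosen. Sugiyama & Uchida (2026b) formulated this problem as noisy lossy compression with a fixed decoder. They derived lower bounds containing terms for the overfitting of the learner and for the mismatch of its inductive bias. No strategy is shown to attain these bounds, so it remains open how much these properties cost under optimal selection.

We answer this question in two standard regimes. In both, the selection strategy forms its own estimate and then spends a few labels moving the learner to it.

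Our first contribution concerns the regime where the number of labels is proportional to the dimension. We prove a non-asymptotic coding theorem for every deterministic algorithm that outputs a linear predictor (Theorem 4.3). For stable learners, it shows that overfitting and mismatch cost $O(p/\Gamma)$ labels, where $\Gamma$ is a gain supplied by the pool. This order is tight (Theorem 4.5). On the sphere, $\Gamma$ diverges with the pool size, so the label complexity does not depend on the learner at first order. The same conclusion holds for classification (Theorem 4.7).

Our second contribution is an exact solution in fixed dimension (Theorem 4.8). It allows arbitrary input and label spaces, and a training loss different from the test loss. A matching converse and strategy give the optimal excess distortion probability. Here the fixed learner can cost an arbitrarily large constant factor, and the formula identifies that factor.

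## 2. Preliminary

### 2.1 Pool-based AL

The pool consists of $m$ independent examples $Z_i=(X_i,Y_i)$. An *$(n,m)$ selection strategy* sees all inputs and queries at most $n$ distinct labels, one at a time. It may use earlier labels, randomize, and stop early. It never sees an unqueried label.

Let $T$ be the list of all queried examples. A *fixed learner* is a deterministic map $T\mapsto\mathcal A(T)\in\mathbb R^p$. The strategy cannot discard, reweight or relabel examples. A *free decoder* is any function of everything the strategy has observed, and a *procedure* is a strategy together with a free decoder.

### 2.2 Pool-based AL as Noisy Lossy Compression

Extending their earlier framework (2026a), Sugiyama & Uchida (2026b) regard the pool as a noisy observation, $T$ as a codeword, and $\mathcal A$ as a decoder. Their lower bounds consist of a rate-distortion term and a dispersion term. They split the dispersion as $V_{\rm in}+V_{\rm bet}$ and interpret the parts as overfitting and mismatch.

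**Problem.** These quantities are defined through an unknown optimal strategy. Moreover, the encoder is modeled as a kernel from the labeled pool, so the bounds do not use the fact that labels are hidden until queried. We seek matching bounds for the protocol of Section 2.1.

## 3. Proposed Approach

### 3.1 Idea

Our strategies have two stages. The first collects labels and computes a reference estimate by any method. The second selects instances whose labels are expected to move the learner toward that reference.

The second stage is cheap for a different reason in each regime. In high dimension, a large pool contains instances on which a small difference between two predictors becomes a large disagreement, and a stable learner can afford only a few large errors. In fixed dimension, misspecification gives the gradient of an unqueried example a predictable component. This component can cancel a fluctuation of order $\sqrt m$ with far fewer than $m$ labels.

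### 3.2 Additional Notation

Vector norms are Euclidean, and $\preceq$ is the positive semidefinite order. Throughout, $\kappa\ge1$ is a constant. "With high probability" means with probability tending to one.

## 4. Theoretical Analysis

### 4.1 Definition of Key Concepts

A *regression source* is a random task $W$ with a square-integrable target $\theta_W\in\mathbb R^p$. Given $W$, the examples are i.i.d. The input distribution does not depend on $W$ and satisfies $\mathbb E XX^\top=I$. The distortion is $\|\theta-\theta_W\|^2$, which is the excess squared risk when $\theta_W$ is the best linear predictor. The labels need not follow a linear model.

Let $D_{\mathcal A}(n,m)$ be the infimum of the expected distortion of $\mathcal A(T)$ over $(n,m)$ strategies. Let $D^*(n,m)$ be the infimum over procedures. Inverting these functions in $n$ gives the two label complexities.

**Definition 4.1 (Pool gain).** For an integer $K\ge1$,
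$$\Gamma(K):=\min_{\|u\|=1}\mathbb E\max_{i\le K}\langle u,X_i\rangle^2 .$$

**Definition 4.2 (Error budget).** Let $x_t$ be the $t$-th queried input and $T_{t-1}$ the preceding examples. Then
$$\Lambda_{\mathcal A}(N):=\sup\ \mathbb E\sum_{t\le |T|}\langle \mathcal A(T_{t-1})-\theta_W,x_t\rangle^2,$$
where the supremum is over strategies with at most $N$ queries and any pool size.

### 4.2 Label Complexity in High Dimension

We first state the coding theorem. All proofs are given in Appendix A.

**Theorem 4.3.** *For every regression source, every learner $\mathcal A$, and all integers $n,m\ge0$ and $k,K\ge1$,*
$$D^*(n+k,m+kK)\ \le\ D_{\mathcal A}(n+k,m+kK)\ \le\ D^*(n,m)+\frac{\Lambda_{\mathcal A}(n+k)}{k\,\Gamma(K)} .$$

The strategy uses $\mathcal A$ only as a black box. When $\Gamma$ is large, the bound is useful even if $\Lambda_{\mathcal A}(N)$ grows linearly in $N$.

A weak form of stability gives such a budget. Call $\mathcal A$ *$\beta$-stable* if, whenever $T'$ is $T$ with one more example $(x,y)$,
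$$|y-\langle\mathcal A(T),x\rangle|\le(1+\beta)\,|y-\langle\mathcal A(T'),x\rangle| .$$
We allow a large constant $\beta$, so the training error may be a small fraction of the test error.

**Proposition 4.4.** *Suppose $\mathbb E[(Y-\langle\theta_W,X\rangle)^2\mid X,W]\le\sigma^2$. Let $\mathcal A$ minimize $\sum_T(y-\langle\theta,x\rangle)^2+\Omega(\theta)$, where $\Omega\ge0$ need not be convex. If $\mathcal A$ is $\beta$-stable, then*
$$\Lambda_{\mathcal A}(N)\le4(1+\beta)^2\big(\mathbb E\,\Omega(\theta_W)+\sigma^2N\big).$$
*If $\Omega-\lambda\|\cdot\|^2$ is convex for some $\lambda>0$ and $\|X\|^2\le\kappa p$, then $\mathcal A$ is $(\kappa p/\lambda)$-stable.*

Here $\beta$ measures overfitting, and $\mathbb E\,\Omega(\theta_W)$ measures how strongly the inductive bias opposes the task. Call such a pair of source and learner *$\kappa$-regular* if $\sigma^2\le\kappa$, $\beta\le\kappa$ and $\mathbb E\,\Omega(\theta_W)\le\kappa p$. This is the usual proportional scaling of ridge and elastic-net penalties. The penalty may have the wrong strength, shape or center.

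**Theorem 4.5.** *Fix any input distribution with $\mathbb EXX^\top=I$ and $\|X\|^2\le\kappa p$. Let $1\le k\le p$ and $K\ge1$.*

*(i) For every $\kappa$-regular pair, every $n\le\kappa p$ and every $m$,*
$$D_{\mathcal A}(n+k,m+kK)\le D^*(n,m)+C_\kappa\frac{p}{k\,\Gamma(K)},$$
*where $C_\kappa$ depends only on $\kappa$.*

*(ii) There is a $\kappa$-regular pair, whose learner is ridge regression, with $D^*(0,0)=0$ and*
$$D_{\mathcal A}(k,kK)\ge1-2e\,\frac{k\,\Gamma(K)}p .$$

**Interpretation of $\Gamma$.** At a fixed tolerance, the worst-case overhead of a fixed learner has order $p/\Gamma(K)$. A large pool therefore makes the overhead negligible for all regular pairs exactly when it makes $\Gamma$ diverge. On the hypercube $\{\pm1\}^p$, we have $\Gamma(K)=1$, and the learner matters at every pool size.

For the uniform distribution on the sphere of radius $\sqrt p$, $\Gamma(K)$ converges as $p\to\infty$ to the expected maximum of $K$ independent $\chi^2_1$ variables, which grows like $2\log K$. Thus, for $n\le\kappa p$ and any $m'$ with $m'/p\to\infty$, taking $K=\lfloor m'/p\rfloor$ and $k=\lceil p/\sqrt{\Gamma(K)}\rceil$ gives
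$$D_{\mathcal A}\big(n+o(p),\,m+m'\big)\le D^*(n,m)+o(1).\tag{1}$$
This holds for every prior in a regular pair, including sparse and discrete priors. In the Gaussian case, it yields a closed form.

**Corollary 4.6.** *Let $X$ be uniform on the sphere of radius $\sqrt p$ and $\theta_W\sim N(0,I/p)$. Let $Y$ be $\langle\theta_W,X\rangle$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. Suppose $n/p\to\alpha\in(0,\kappa)$, $m/p\to\infty$ and $\log m=o(p)$. For every sequence of $\kappa$-regular learners, $D_{\mathcal A}(n,m)$ converges to the positive root of*
$$D^2+(\sigma^2+\alpha-1)D=\sigma^2 .$$

**Classification.** Let $X$ be uniform on the same sphere and $Y=\operatorname{sign}(\langle\theta^*,X\rangle+\xi)$, where $\|\theta^*\|=1$. The noise $\xi$ is independent of $X$ and has a fixed law with $\mathbb E|\xi|<\kappa$. The distortion is $\mathsf d(\theta)=1-\langle\theta^*,\theta\rangle/\|\theta\|$, so chance level is $1$. We set $\mathsf d(0)=1$.

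The learner minimizes $\sum_T\ell(y\langle\theta,x\rangle)+\Omega(\theta)$. The loss $\ell\ge0$ is fixed, convex, non-increasing and $\kappa$-Lipschitz, with $\ell(1)<\ell(0)$. The logistic and hinge losses qualify. The penalty $\Omega:\mathbb R^p\to[0,\infty)$ is at most $\kappa p$ on the unit sphere, and $\Omega-(p/\kappa)\|\cdot\|^2$ is convex.

**Theorem 4.7.** *For every $\eta\in(0,1/2)$, there is $K=K(\eta,\kappa,\ell)$ with the following property. Given any $(n,m)$ procedure with $n\le\kappa p$ and output $\tilde\theta$, there is an $(n+\lfloor\eta p\rfloor,\,m+Kp)$ strategy such that, for all $\theta^*$ and all $d\le1-2\eta$,*
$$\mathbb P\big[\mathsf d(\mathcal A(T))>d+2\eta\big]\le\mathbb P\big[\mathsf d(\tilde\theta)>d\big]+o(1).$$
*The remainder vanishes as $p\to\infty$, uniformly in the procedure, $m$, $\Omega$, $\theta^*$ and $d$.*

Since the comparison holds at each $\theta^*$, it applies to both Bayes and minimax label complexities.

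### 4.3 Generalization Error in Fixed Dimension

We now fix $p$ and let $m\to\infty$ with $n=\lfloor\rho m\rfloor$. The learner outputs a minimizer of $\sum_{z\in T}\ell(\theta;z)$, and nonexistence of a minimizer counts as failure. The test loss $f$ may differ from $\ell$.

For a distribution $Q$ of examples, let $\theta_Q$ minimize the test risk, and put
$$\mathsf d(Q;\theta)=\mathbb E_Q[f(\theta;Z)-f(\theta_Q;Z)].$$
Fix a distribution $P$ on standard Borel input and label spaces. Unmarked expectations are under $P$. Define
$$\psi=\nabla f(\theta_P;Z),\qquad \mu(x)=\mathbb E[\nabla\ell(\theta_P;Z)\mid X=x].$$
We make three assumptions.

- **(I)** Both losses are convex in $\theta$. On a ball around $\theta_P$, their first three derivatives exist and are bounded uniformly in $z$.
- **(II)** The matrices $\mathbb E\nabla^2\ell(\theta_P;Z)$, $\mathbb E\nabla^2f(\theta_P;Z)$ and $\operatorname{Cov}\psi$ are positive definite. We choose coordinates in which the second is $I$.
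- **(III)** $\mathbb P[\langle u,\mu(X)\rangle>0]>0$ for every $u\ne0$.

When $\ell=f$, we have $\mathbb E\mu=0$, and (III) says that $\mathbb E\mu\mu^\top$ is nonsingular. For least squares or logistic regression with an input density, this holds whenever the model for the conditional mean is misspecified.

Let $\Pi_\rho$ be the set of *balanced designs*. These are the measurable functions $\pi(x)\in(0,1]$, bounded away from zero, with
$$\mathbb E\pi(X)\le\rho,\qquad\mathbb E[\pi(X)\mu(X)]=0.\tag{2}$$
Define the dispersion matrix $\Sigma(\pi)=V_{\rm in}(\pi)+V_{\rm bet}$, where
$$V_{\rm in}(\pi)=\mathbb E\frac{\operatorname{Cov}(\psi\mid X)}{\pi(X)},\qquad V_{\rm bet}=\operatorname{Cov}\big(\mathbb E[\psi\mid X]\big).$$

We use the local minimax criterion, in which the strategy knows $P$ but not the nearby true distribution $Q$:
$$\epsilon_{\mathcal A}(m,\rho,t,r):=\inf_{(\lfloor\rho m\rfloor,m)\text{ strategies}}\ \sup_{\mathrm{TV}(Q,P)\le r}\mathbb P_Q\Big[\mathsf d(Q;\mathcal A(T))>\frac tm\Big].$$

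**Theorem 4.8.** *Under (I)–(III), for every $\rho\in(0,1]$ and $t>0$,*
$$\lim_{r\downarrow0}\liminf_{m\to\infty}\epsilon_{\mathcal A}=\lim_{r\downarrow0}\limsup_{m\to\infty}\epsilon_{\mathcal A}=\inf_{\pi\in\Pi_\rho}\mathbb P\Big[\tfrac12\|U_\pi\|^2>t\Big],\qquad U_\pi\sim N(0,\Sigma(\pi)).$$
*For a free decoder, the same formula holds without the second constraint in (2).*

**Interpretation of the constraint.** The training loss appears only in (2). Its curvature and the variance of its gradient, which govern its overfitting under i.i.d. sampling, do not enter. A learner with $\mathbb E\mu\neq0$ is inconsistent under i.i.d. sampling, yet selection gives it error of order $1/m$.

**Interpretation of $V_{\rm in}$ and $V_{\rm bet}$.** Let $\ell=f$. Random sampling gives the dispersion $(\mathbb E\operatorname{Cov}(\psi\mid X)+V_{\rm bet})/\rho$. The constant design is balanced, so selection removes the factor $1/\rho$ from the mismatch term $V_{\rm bet}$. Mismatch is thus paid for with unlabeled data, and label noise with labels.

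**Example.** Consider the sample mean of a bounded $Y$ under squared loss, with $X\sim\mathrm{Bernoulli}(a)$ and $\rho\le a$. Let $Y$ have variance one given $X=1$ and be constant given $X=0$. Let the two conditional means differ by $s\ne0$. Only constant designs are balanced, so the optimal dispersion is $a/\rho+a(1-a)s^2$. For a free decoder, it is $a^2/\rho+a(1-a)s^2$. The ratio tends to $1/a$ as $s\to0$.

## 5. Related Work

Existing high-dimensional analyses of a fixed learner treat particular families of selection rules (Sorscher et al., 2022; Kolossov et al., 2024; Cui & Lu, 2026; Cui et al., 2026). Cui et al. (2019) obtain limits over all subsets for the perceptron by the non-rigorous replica method. With i.i.d. data, convex penalties can be strictly worse than Bayes estimation (Celentano & Montanari, 2022). In contrast, we optimize over all adaptive strategies and compare with all decoders.

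Machine teaching and data selection also fix the learner, but give the selector the target or all labels (Liu et al., 2017; Ma et al., 2018; Hanneke et al., 2025; Barak-Pelleg & Berend, 2026). Our selector has neither. Its rules borrow from query by committee (Seung et al., 1992), selection with a reference model (Mindermann et al., 2022), and mistake-bound arguments (Littlestone, 1988). Proposition 4.4 combines the be-the-leader argument (Kalai & Vempala, 2005) with the stability argument of Bousquet & Elisseeff (2002).

In fixed dimension, Chaudhuri et al. (2015) treat well-specified maximum likelihood, and Kolossov et al. (2024) study unweighted estimators under one-shot sampling. The free-decoder dispersion and our reference estimator come from Robins et al. (1994); see also Zrnic & Candès (2024), and Armstrong (2022) for efficiency bounds under adaptive designs. Balance conditions have precedents in Box & Draper (1959) and Deville & Tillé (2004), and our second stage uses the steering idea of Blackwell (1956). To our knowledge, it is new that (2) is the exact price of an unweighted learner among all adaptive strategies.

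## 6. Conclusion and Future Work

We characterized the cost of fixing the learning algorithm in pool-based AL. In high dimension, it is an additive number of labels, which a large pool on the sphere makes negligible. In fixed dimension, it is exactly a linear constraint on the design.

**Future Work.** Our high-dimensional guarantees concern linear predictors, and the stability condition excludes interpolating learners. We do not obtain the exact error when $m/p$ is bounded. The strategy of Theorem 4.3 uses posterior means, which may be expensive to compute. Finally, Theorem 4.8 leaves open the cases where (III) fails, including exactly well-specified learners.

## Impact Statement

This work is theoretical. It shows that a party who only chooses which instances are labeled can strongly influence the trained model, which is relevant to auditing data collection.

## Appendix A. Proofs of Section 4

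### A.1 Proof of Theorem 4.3

The first inequality holds because $\mathcal A$ is a particular decoder.

For the second, run any $(n,m)$ procedure on the first $m$ points, and let $\tilde\theta$ be its output. Split the remaining points into $k$ blocks of size $K$, and open them in order. Let $\mathcal F_j$ contain everything observed after $j$ blocks, including the internal randomness. Let $\hat\theta_j$ be the learner's output at that time, and put $w_j=\mathbb E[\theta_W\mid\mathcal F_j]$. From block $j+1$, query the input $x'_{j+1}$ that maximizes $\langle\hat\theta_j-w_j,x\rangle^2$.

The inputs in this block are independent of $(W,\mathcal F_j)$, so seeing them does not change the conditional mean of $\theta_W$. Jensen's inequality and Definition 4.1 give
$$\mathbb E\langle\hat\theta_j-\theta_W,x'_{j+1}\rangle^2\ \ge\ \mathbb E\langle\hat\theta_j-w_j,x'_{j+1}\rangle^2\ \ge\ \Gamma(K)\,\mathbb E\|\hat\theta_j-w_j\|^2 .$$
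The left sides, summed over $0\le j<k$, total at most $\Lambda_{\mathcal A}(n+k)$. Hence some deterministic $j$ satisfies
$$\mathbb E\|\hat\theta_j-w_j\|^2\le\frac{\Lambda_{\mathcal A}(n+k)}{k\Gamma(K)}.$$
Stop after this many blocks. Both $\hat\theta_j$ and $\tilde\theta$ are $\mathcal F_j$-measurable, so
$$\mathbb E\|\hat\theta_j-\theta_W\|^2=\mathbb E\|\hat\theta_j-w_j\|^2+\mathbb E\|w_j-\theta_W\|^2\le\frac{\Lambda_{\mathcal A}(n+k)}{k\Gamma(K)}+\mathbb E\|\tilde\theta-\theta_W\|^2 .$$
Take the infimum over procedures. ∎

### A.2 Proof of Proposition 4.4

Let $J_t$ be the objective after $t$ queries and $\hat\theta_t$ the learner's output. Define
$$e_t=y_t-\langle\hat\theta_{t-1},x_t\rangle,\qquad e'_t=y_t-\langle\hat\theta_t,x_t\rangle,\qquad\xi_t=y_t-\langle\theta_W,x_t\rangle .$$
We have $\min J_t=J_{t-1}(\hat\theta_t)+(e'_t)^2\ge\min J_{t-1}+(e'_t)^2$. Sum over $t$, use $\min J_0\ge0$, and bound the final minimum by the value at $\theta_W$. This gives
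$$\sum_t(e'_t)^2\le\Omega(\theta_W)+\sum_t\xi_t^2 .$$
Each instance is chosen before its label is seen, so $\mathbb E\sum_t\xi_t^2\le\sigma^2N$. The budget bound now follows from
$$\langle\hat\theta_{t-1}-\theta_W,x_t\rangle^2=(\xi_t-e_t)^2\le2\xi_t^2+2(1+\beta)^2(e'_t)^2 .$$

For the last claim, note that $0\in\partial J_{t-1}(\hat\theta_{t-1})$ and $2e'_tx_t\in\partial J_{t-1}(\hat\theta_t)$. Strong convexity gives $\|\hat\theta_t-\hat\theta_{t-1}\|\le|e'_t|\,\|x_t\|/\lambda$. Therefore $|e_t|\le(1+\|x_t\|^2/\lambda)|e'_t|$. ∎

### A.3 Proof of Theorem 4.5

Part (i) follows from Theorem 4.3 and Proposition 4.4.

For (ii), let $u$ attain the minimum defining $\Gamma(K)$. Take $\theta_W\equiv u$, $Y=\langle u,X\rangle$ and $\Omega=p\|\cdot\|^2$. This pair is $\kappa$-regular, and $D^*(0,0)=0$. With $G=\sum_Txx^\top$, the output is $\hat\theta=(G+pI)^{-1}Gu$. Thus
$$\|\hat\theta-u\|^2\ge1-2\langle u,\hat\theta\rangle\ge1-\frac2p\sum_T\langle u,x\rangle^2\ge1-\frac{2S}{p},$$
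where $S$ is the sum of the $k$ largest values of $\langle u,X_i\rangle^2$ in the pool.

Partition the pool uniformly at random into $k$ blocks of size $K$. Fix one of the $k$ top points and draw its $K-1$ block-mates in turn. Each is another top point with conditional probability at most $(k-1)/(kK-K+1)\le1/K$. The fixed point is therefore the only top point in its block with probability at least $1/e$.

Consequently, the expected sum of the block maxima is at least $\mathbb ES/e$. This expectation equals $k\Gamma(K)$, so $\mathbb ES\le ek\Gamma(K)$. ∎

### A.4 Proof of Corollary 4.6

For a subset $S$ of the pool with input matrix $X_S$, put
$$\Phi(S)=\frac1p\operatorname{tr}\Big(I+\frac{X_S^\top X_S}{p\sigma^2}\Big)^{-1}.$$
Selection depends only on observed quantities, so the posterior of $\theta_W$ is Gaussian with total variance $\Phi(T)$. Adding points decreases $\Phi$. Hence $D^*(n,m)\ge\mathbb E\min_{|S|=n}\Phi(S)$.

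For a fixed $S$ of size $n$, the Marchenko–Pastur law gives $\mathbb E\Phi(S)\to D$, where $1/D=1+\alpha/(\sigma^2+D)$. This is the stated equation.

By the Hoffman–Wielandt inequality for singular values, $\Phi$ is $O(1/p)$-Lipschitz in $X_S$ for the Frobenius norm. On a product of spheres of radius $\sqrt p$, a $1$-Lipschitz function deviates from its mean by $s$ with probability at most $2e^{-cs^2}$ (Ledoux, 2001). A fixed deviation of $\Phi(S)$ therefore has probability at most $2e^{-c'p^2}$. There are at most $m^n=e^{o(p^2)}$ subsets, so $\liminf D^*(n,m)\ge D$.

For the upper bound, give half of the pool to the posterior mean on $n-o(p)$ random labels, and apply (1) with the other half. The limit $D$ is continuous in $\alpha$. ∎

### A.5 Proof of Theorem 4.7

Run the given procedure and put $w_0=\tilde\theta/\|\tilde\theta\|$. The strategy below aborts if it exhausts its labels or pool, or if it must normalize a zero vector. It suffices to prove that, on the event $\langle w_0,\theta^*\rangle\ge2\eta$, we have $\mathsf d(\mathcal A(T))\le\mathsf d(w_0)+2\eta$ outside an event of vanishing probability.

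Let $J_T$ be the objective and $\hat\theta$ its current minimizer. Since $\ell$ is convex and $\ell(1)<\ell(0)$, there is $c_0>0$ such that its right derivative is at most $-c_0$ on $(-\infty,c_0]$.

The noise variables of successive queries are i.i.d., and every example satisfies $y\langle\theta^*,x\rangle\ge-|\xi|$. Its loss at $\theta^*$ is thus at most $\ell(0)+\kappa|\xi|$. By the law of large numbers, with high probability the following bounds hold throughout, for a constant $B=B(\kappa,\ell)$:
$$J_T(\theta^*)\le Bp,\qquad\sum_{\text{extra queries}}|\xi|\le\kappa\eta p.\tag{3}$$

**Step 1: keeping $\hat\theta$ away from zero.** Let $L_1$ be a large constant. Query the first $k_1=\lfloor\eta p/2\rfloor$ new points with $\langle w_0,x\rangle\ge L_1$. With high probability, they occur among the first $K_1p$ new points, for a constant $K_1$ depending on $L_1$.

Call such an example *good* if $y\langle\theta^*,x\rangle\ge2\eta L_1$. The component of $x$ orthogonal to $w_0$ is symmetric, so $\langle\theta^*,x\rangle\ge2\eta L_1$ with probability at least $1/2$. For large $L_1$, independently, $|\xi|<2\eta L_1$ with probability at least $3/4$. Hence at least $k_1/3$ examples are good, with high probability.

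At any later time, the directional derivative of $J_T$ at $\hat\theta$ along $\theta^*-\hat\theta$ is nonnegative. Each summand is convex and nonnegative, so its derivative is at most its value at $\theta^*$. A good example with $y\langle\hat\theta,x\rangle\le c_0$ contributes at most $-c_0(2\eta L_1-c_0)$. By (3), the number of such examples is at most
$$\frac{Bp}{c_0(2\eta L_1-c_0)}.$$
Choose $L_1$ so that this is at most $k_1/6$ for large $p$. Then at least $k_1/6$ of the first $K_1p$ new points satisfy $|\langle\hat\theta,x\rangle|>c_0$.

With high probability, the matrix of these $K_1p$ points has squared operator norm at most $CK_1p$ (Vershynin, 2018, Theorem 4.6.1). Thus $\|\hat\theta\|\ge c_1$ at all later times, for a constant $c_1>0$.

**Step 2: querying confident disagreements.** Start from $w=w_0$, and write $a=\hat\theta/\|\hat\theta\|$ and $b=w/\|w\|$. Let $L\ge1$ be another large constant. While $\|a-b\|>\eta$, scan fresh points until one satisfies
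$$\langle w,x\rangle\ge L,\qquad\langle\hat\theta,x\rangle\le-L.\tag{4}$$
Query it and retrain. If $y=-1$, also replace $w$ by $w-x/(\kappa p)$.

Suppose $y=+1$. For any $\theta$, put $s=\langle\theta-\hat\theta,x\rangle$. Strong convexity gives $J_T(\theta)\ge\min J_T+s^2/\kappa$, and the new loss term is at least $c_0L-\kappa|s|$. The minimum therefore increases by at least $c_0L-\kappa^3/4$. By (3), this happens at most $Bp/(c_0L-\kappa^3/4)$ times.

Suppose $y=-1$. Then $\|w\|^2$ decreases by at least $L/(\kappa p)$, so this happens at most $\kappa p/L$ times. Choose $L$ so that the two counts total at most $\eta p/4$. The label budget is then respected.

Each update decreases $\langle w,\theta^*\rangle$ by at most $|\xi|/(\kappa p)$. By (3), at all times
$$\|w\|\le1,\qquad\langle w,\theta^*\rangle\ge\langle w_0,\theta^*\rangle-\eta\ge\eta.\tag{5}$$

It remains to bound the number of scanned points. Put $L'=L/\min(c_1,\eta)$. Condition (4) holds whenever $\langle b,x\rangle\ge L'$ and $\langle a,x\rangle\le-L'$. In a plane containing $a$ and $b$, this region contains the unit disc centered at
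$$2(L'+1)\frac{b-a}{\|b-a\|^2},$$
whose center has norm at most $2(L'+1)/\eta$. Planar projections of $X$ converge in total variation to a standard Gaussian. Each scanned point therefore satisfies (4) with conditional probability bounded below by a positive constant. With high probability, $O(p)$ points suffice.

On termination, (5) gives
$$\langle a,\theta^*\rangle\ge\langle b,\theta^*\rangle-\eta\ge\langle w_0,\theta^*\rangle-2\eta. \qquad∎$$

### A.6 Proof of Theorem 4.8

Write $\bar\psi(x)=\mathbb E[\psi\mid X=x]$, $V(x)=\operatorname{Cov}(\psi\mid X=x)$ and $B=V_{\rm bet}$. We take bounded versions of $\bar\psi$, $V$ and $\mu$. Note that $\mathbb E\bar\psi=0$.

By (III) and compactness of the sphere,
$$c:=\min_{\|u\|=1}\mathbb E\,\langle u,\mu(X)\rangle_+>0 .$$
The compact convex set $\{\mathbb E[q\mu]:0\le q(\cdot)\le1\}$ has support function $u\mapsto\mathbb E\langle u,\mu\rangle_+$, so it contains the ball of radius $c$ around the origin. Hence
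$$\text{every }v\in\mathbb R^p\text{ equals }\mathbb E[q\mu]\text{ for some }0\le q\le\|v\|/c.\tag{6}$$
Adding such a $q$ to a small constant design shows that $\Pi_\rho$ is nonempty.

#### Achievability

Fix $\pi\in\Pi_\rho$ and $\delta\in(0,1)$, and let $r$ be small. Consider any sequence $Q=Q_m$ within distance $r$ of $P$. Constants in $O(r)$ may depend on $\pi$, but not on $Q$, $m$ or $\delta$. By (I) and (II), $\theta_Q=\theta_P+O(r)$, and the Hessian of the test risk at $\theta_Q$ is $I+O(r)$.

**Stage 1.** For $i\le m_1=\lfloor(1-\delta)m\rfloor$, query $X_i$ independently with probability $\pi(X_i)$, and let $\chi_i$ indicate a query. If $r\le\delta\rho/4$, at least $\delta\rho m/2$ labels remain with high probability. Let $\tilde\theta$ minimize
$$\sum_{i\le m_1}\Big[\frac{\chi_i}{\pi(X_i)}f(\theta;Z_i)+\Big(1-\frac{\chi_i}{\pi(X_i)}\Big)\langle\bar\psi(X_i),\theta\rangle\Big].$$
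The summands are i.i.d. and convex, have bounded derivatives near $\theta_P$, and have the test risk under $Q$ as their mean. When $Q=P$, their gradient at $\theta_P$ is $\bar\psi+(\chi/\pi)(\psi-\bar\psi)$, whose covariance is $\Sigma(\pi)$.

By Taylor expansion and the Lindeberg central limit theorem, $\sqrt m(\tilde\theta-\theta_Q)$ is tight, and each of its limit laws is centered Gaussian with covariance
$$\big(\Sigma(\pi)+O(r)\big)/(1-\delta).\tag{7}$$

**Stage 2.** Keep $\tilde\theta$ fixed and track $g=\sum_{z\in T}\nabla\ell(\tilde\theta;z)$. Since $\pi$ is balanced, initially $\|g\|=O(r)m$ with high probability. Scan the remaining points, and query $x$ exactly when $\langle\mu(x),g\rangle<0$ for the current $g$. Stop once $\|g\|\le2b^2/c$, where $b$ bounds $\|\nabla\ell\|$ on the ball in (I).

Let $u=g/\|g\|$, and let $\Delta$ be the change in $g$ caused by the next scanned point. Conditionally on the past,
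$$\mathbb E_Q\langle u,\Delta\rangle\le-c+O(r)+O(\|\tilde\theta-\theta_P\|)\le-c/2,$$
for small $r$ and on an event of high probability determined by Stage 1. Moreover,
$$\|g+\Delta\|\le\|g\|+\langle u,\Delta\rangle+\frac{b^2}{2\|g\|}.$$
Thus $\|g\|$ has drift at most $-c/4$ until stopping. By optional stopping, the expected number of scanned points is $O(r)m$. By Markov's inequality, it exceeds $\delta\rho m/2$ with probability $O(r/\delta)+o(1)$. We count exhaustion of the labels or the pool as failure.

Because $\pi$ is bounded below, with high probability the Stage 1 examples give the training objective a Hessian at least $c'mI$ on a fixed ball around $\theta_P$. The later terms are convex. The gradient at $\tilde\theta$ is now $O(1)$, so the minimizer is unique and $\mathcal A(T)=\tilde\theta+O(1/m)$.

Combine this with (7) and the quadratic expansion of $\mathsf d$. Letting $m\to\infty$, $r\to0$ and $\delta\to0$ in this order gives the upper bound $\mathbb P[\frac12\|U_\pi\|^2>t]$.

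#### Converse

Fix $r>0$, any sequence of strategies, and a small $\gamma>0$. Put $\zeta=\gamma^3$. Up to a null set, partition the input space into cells $A_1,\dots,A_M$ of probabilities $a_j>0$, on each of which $V$ and $\mu$ vary by at most $\zeta$ in norm. Let $V_j$ be the average of $V$ on $A_j$.

**Step 1: a prior.** For $h=(h_0,\dots,h_M)\in(\mathbb R^p)^{M+1}$, define
$$\frac{dQ_h}{dP}(z)=\Big(1+\frac{\langle h_0,\bar\psi(x)\rangle}{\sqrt m}\Big)\Big(1+\frac{\langle h_j,\psi(z)-\bar\psi(x)\rangle}{\sqrt m}\Big),\qquad x\in A_j .$$
The first factor changes the input distribution, and the second changes the conditional law of the label.

Draw independent $h_0\sim N(0,I/\zeta)$ and $h_j\sim N(0,I/(\zeta a_j))$, conditioned on $\|h\|\le m^{1/10}$. For large $m$, every such $Q_h$ is a probability distribution within distance $r$ of $P$. Expanding its first-order condition gives, uniformly in $h$,
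$$\sqrt m(\theta_{Q_h}-\theta_P)=-\Big(Bh_0+\sum_{j\ge1}a_jV_jh_j\Big)+o(1).\tag{8}$$

Below, probabilities include the draw of $h$. For any fixed bounded $\varphi$,
$$\sum_{z\in T}\big(\varphi(z)-\mathbb E[\varphi(Z)\mid X=x]\big)=O_{\mathbb P}(\sqrt m).\tag{9}$$
Indeed, taken in query order, the terms are bounded and have conditional means $O(\|h\|/\sqrt m)$ given $h$ and the past.

**Step 2: the posterior.** The choices of the strategy contribute no factor depending on $h$ to the likelihood. Up to a constant, the log-likelihood is therefore
$$\langle h,S\rangle-\tfrac12\sum_{j\ge0}h_j^\top F_jh_j+o(1),$$
uniformly on the support of the prior. Here $S=O_{\mathbb P}(1)$, by (9) and its analogue for the pool inputs, and
$$F_0=\frac1m\sum_{i\le m}\bar\psi(X_i)\bar\psi(X_i)^\top,\qquad F_j=\frac1m\sum_{z\in T:\,x\in A_j}(\psi-\bar\psi)(\psi-\bar\psi)^\top .$$
The posterior is thus within $o_{\mathbb P}(1)$ in total variation of a Gaussian whose precision is block diagonal, with blocks $F_0+\zeta I$ and $F_j+\zeta a_jI$.

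Let $n_j$ count the queries in $A_j$. Let $\hat\pi$ be the function equal to $\hat\pi_j=\min\{1,n_j/(ma_j)\}$ on $A_j$. In expectations involving $\hat\pi$, we integrate over $x$ only. Then $\mathbb E\hat\pi\le\rho$. The pool has $ma_j+o_{\mathbb P}(m)$ points in $A_j$, so $n_j/m=a_j\hat\pi_j+o_{\mathbb P}(1)$.

By the law of large numbers and (9), with high probability,
$$F_0\preceq B+\zeta I,\qquad F_j\preceq a_j(\hat\pi_jV_j+2\zeta I).$$
Under the Gaussian approximation, the linear form in (8) therefore has covariance
$$\hat\Sigma\succeq B(B+2\zeta I)^{-1}B+\sum_{j\ge1}a_jV_j(\hat\pi_jV_j+3\zeta I)^{-1}V_j .$$
For scalars $v,s\ge0$,
$$\frac{v^2}{v+2\zeta}\ge v-2\zeta,\qquad\frac{v^2}{sv+3\zeta}\ge\frac v{s+\gamma}-3\gamma .$$
The second inequality follows by separating the cases $v\ge3\gamma^2$ and $v<3\gamma^2$. Applying both to eigenvalues yields
$$\hat\Sigma\succeq B+\mathbb E\frac{V(X)}{\hat\pi(X)+\gamma}-5\gamma I.\tag{10}$$

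**Step 3: success forces balance.** Call the run successful if $\hat\theta=\mathcal A(T)$ exists and $\mathsf d(Q_h;\hat\theta)\le t/m$. By convexity, (I) and (II), success implies
$$\tfrac m2\|\hat\theta-\theta_{Q_h}\|^2\le t+o(1),\tag{11}$$
and hence $\hat\theta=\theta_P+o(1)$. Since $\sum_T\nabla\ell(\hat\theta;z)=0$, it follows that $\sum_T\nabla\ell(\theta_P;z)=o(m)$.

By (9) and the choice of cells, outside an event of vanishing probability, success implies the event
$$\mathcal E=\{\|\mathbb E[\hat\pi\mu]\|\le2\zeta\},$$
which is determined by the observations.

On $\mathcal E$, (6) provides $0\le q\le C_1\gamma$ with $\mathbb E[(\hat\pi+\gamma+q)\mu]=0$. With $C_2=(1+C_1)/\rho$, the design
$$\pi'=\frac{\hat\pi+\gamma+q}{1+C_2\gamma}$$
belongs to $\Pi_\rho$. Since $\Sigma(\pi')\succeq\operatorname{Cov}\psi\succ0$, inequality (10) gives $\hat\Sigma\succeq(1-C_3\gamma)\Sigma(\pi')$. The constants $C_i$ do not depend on $\gamma$.

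**Step 4: conclusion.** By Anderson (1955), a Gaussian gives a ball of fixed radius the most mass when the ball is centered at its mean, and this mass decreases as the covariance increases. Apply this to the posterior, using (8) and (11). We obtain
$$\mathbb P[\text{success}]\le\sup_{\pi\in\Pi_\rho}\mathbb P\Big[\tfrac12(1-C_3\gamma)\|U_\pi\|^2\le t+o(1)\Big]+o(1).$$
The total variation distance between $N(0,\Sigma)$ and $N(0,s\Sigma)$ does not depend on $\Sigma\succ0$, and it vanishes as $s\to1$. The worst-case failure probability is at least its average under the prior. Letting $m\to\infty$ and then $\gamma\to0$ proves the converse.

For a free decoder, output $\tilde\theta$ after Stage 1. In the converse, omit the event $\mathcal E$ and take $q=0$. ∎
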